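# Tight Exponents for Linear and Pure Dynamic Programs in Pickup-and-Delivery Pricing with Capacity at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeling algorithms for elementary pickup-and-delivery routes distinguish partial paths by their sets of completed and open requests. For $n$ unit requests and capacity $Q$, there are $\Psi(n,Q)=\sum_{i\le Q}\binom ni2^{n-i}$ such pairs of sets, or $3^n$ if the capacity does not bind. We prove that this state space has the optimal exponent for every $3\le Q\le n$. On the complete directed graph without time windows, every extended formulation of the route polytope needs $\Psi(n,Q)2^{-o(n)}$ inequalities. The same bound holds for the number of operations of every pure dynamic program, that is, every fixed recursion of minima and sums, regardless of its labeling directions and merge steps. The hard instances have asymmetric routing costs between 1 and 2 and identical dual prices. The bounds are unconditional and asymptotic. They concern the size of formulations and recursions, not the running time of arbitrary algorithms.

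*Key words:* vehicle routing, pickup-and-delivery, labeling, column generation, extended formulations, nonnegative rank

## 1. Introduction

In column generation for the *pickup-and-delivery problem* (PDP), the pricing problem asks for a route of minimum reduced cost. The usual method records, for each request, whether it is untouched, open, or completed. This state space of size $3^n$ goes back to Psaraftis (1980).

Much effort has gone into exploring less of it. Dumas *et al.* (1991) and Ropke and Cordeau (2009) compare labels with different open requests by means of the *delivery triangle inequality* (DTI). Gschwind *et al.* (2018) split the dual prices differently in the two directions, which allows strong dominance on both sides of a half-way point. Their work raises a more basic question. Can another way of cutting routes, shifting dual prices, and merging the parts give an exponentially smaller recursion? Since dynamic programs yield linear programs (Martin *et al.*, 1990), one may also ask whether any exact linear formulation is exponentially smaller.

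The best lower bounds that we know of are inherited from the traveling salesman problem (TSP), by forcing every delivery to follow its pickup immediately. For linear programs, Rothvoss (2017), improving on Fiorini *et al.* (2015), gives $2^{cn}$ for an unspecified $c>0$. For pure dynamic programs that are correct for all arc costs, Jerrum and Snir (1982) give base 2. Kluk and Nederlof (2025) prove related bounds in terms of pathwidth. None of these bounds accounts for the open requests. Running-time hypotheses are also a poor guide here, since the TSP now has a randomized subexponential algorithm (Jabal Ameli *et al.*, 2026).

The contribution of this paper is the exact exponent in both models, for unit demands, directed costs, and every capacity $Q\ge3$. The base is 2 for constant capacity and rises to 3 at $Q=n/3$. In each case, the plain labeling network is optimal up to a factor $2^{o(n)}$.

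The proof shows that every formulation contains the equivalent of a half-way point. We divide a route into many stages and use arc costs that count failed modular equations, at least one of which must fail. A formulation certifies this fact by a sum of nonnegative terms. Locally, each term groups the stages into classes and sees only the total error of each class. If the formulation is too small, then almost always one class holds a clear majority of the stages, and such terms cannot add up to a certificate.

Several ingredients are borrowed. Counting violations minus one, and studying a small random part of the instance, follow Rothvoss (2017) and Göös *et al.* (2018). Revealing one side of the input elsewhere is due to Razborov (1992) and Bar-Yossef *et al.* (2004). Pointer gadgets come from Raz and McKenzie (1999), and the passage to nonnegative functions of few variables from Chan *et al.* (2016) and Göös *et al.* (2016). What is new is a construction and an analysis that lose no constant factor in the exponent.

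Section 2 states the result and collects the tools. Section 3 constructs the pricing instances, and Section 4 proves the lower bound. Section 5 concludes.

## 2. Pricing and Formulation Size

### 2.1. Routes and Labels

Consider the complete directed graph with arc set $A$ on the depots $0$ and $2n+1$, the pickups $1,\dots,n$, and the deliveries $n+1,\dots,2n$. A *route* is an elementary $0$-$(2n+1)$-path that respects pairing and precedence and never has more than $Q$ open requests. It is *complete* if it serves all requests. The *route polytope* is the convex hull of the arc incidence vectors of the routes. An *extended formulation* is a linear system whose solution set projects onto this polytope. Its size is its number of inequalities.

The states $(i,S,O)$, consisting of the last vertex, the completed requests, and the open requests, form an acyclic network with $O(n^2\Psi(n,Q))$ arcs. Its unit flows give an extended formulation of that size.

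We give each request the dual price 3 and allow routing costs $c\in[1,2]^A$. The reduced cost $\bar c_r$ of a route $r$ is its routing cost minus three times its number of requests. All such $c$ satisfy the triangle inequality. Hence the DTI holds when prices are put on pickups, and its backward counterpart holds when they are put on deliveries.

A *pure dynamic program* is a fixed circuit of two-input $\min$ and $+$ gates. Its inputs are affine functions of $c$, and its output must be $\min_r\bar c_r$ for all $c\in[1,2]^A$. The forward, backward, and bidirectional recursions have this form, for any split of the dual prices and the corresponding merge correction.

### 2.2. Main Result

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Define
$$\Gamma(r,c)=\bar c_r-\min_{r'}\bar c_{r'}$$
for complete routes $r$ and $c\in\{1,2\}^A$, where $r'$ ranges over all routes.

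**Theorem 1.** *For every $\varepsilon_0>0$ there is an $n_0$ such that, for all $n\ge n_0$ and $3\le Q\le n$, the nonnegative rank of $\Gamma$ is at least $2^{-\varepsilon_0n}\Psi(n,Q)$.*

**Corollary 1.** *In the setting of Section 2.1, each of the following equals $\Psi(n,Q)2^{\pm o(n)}$, uniformly in $3\le Q\le n$:*

1. *the minimum size of an extended formulation of the route polytope;*
2. *the same quantity for the polytope of complete routes;*
3. *the minimum number of gates of a pure dynamic program.*

*In particular, all three are $3^{n\pm o(n)}$ for $Q\ge n/3$.*

*Proof.* The labeling network gives the upper bounds. The entries of $\Gamma$ are slacks of inequalities that are valid for both polytopes. A formulation of size $R$ therefore implies that $\Gamma$ has nonnegative rank at most $R+1$ (Yannakakis, 1991).

Given a circuit with $R$ gates, introduce a variable for each gate. Bound it from above by both inputs for a $\min$ gate, and by their sum for a $+$ gate. Add the constraints $1\le c\le2$. On this polyhedron, $\bar c_r$ minus the output variable is nonnegative. By Farkas' lemma, it is a nonnegative combination of the constraint slacks and the constant 1. Substituting the true gate values factorizes $\Gamma$ with at most $2R+2|A|+1$ terms. Theorem 1 now gives all three lower bounds. □

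### 2.3. Tools

Logarithms are binary, $[T]=\{1,\dots,T\}$, and $|z|$ is the Hamming weight. We use two standard facts about relative entropy, also in conditional form.

- *Fano's inequality:* $P(E)\le(\mathrm{KL}(P\|\nu)+1)/\log(1/\nu(E))$ for every event $E$.
- *Shearer's inequality:* Let $\nu$ be a product measure, and let a random set $I$ contain each coordinate with probability at most $\kappa$. Then $\mathbb E\,\mathrm{KL}(P_I\|\nu_I)\le\kappa\,\mathrm{KL}(P\|\nu)$.

The first lemma is the source of the threshold one half.

**Lemma 1.** *For every rational $0<\kappa<1/2$ there are $k$ and $0<\eta<1$ with the following property. Let $T$ be large, with $\kappa T$ an integer. Let $F$ be a sum of nonnegative functions on $\{0,1\}^T$, each depending on at most $\kappa T$ coordinates. Then $|F(z)-(|z|-1)|>\eta$ for some $z$ of odd weight at most $k$.*

*Proof.* Suppose not. Pad the coordinate set of each summand to size $\kappa T$. Let $z_s$ be the sum modulo 2 of $s$ independent uniform unit vectors, and put $b_{s\alpha}=\binom s\alpha\kappa^\alpha(1-\kappa)^{s-\alpha}$. For each summand, condition on the number $\alpha$ of unit vectors that fall into its coordinate set. This gives
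$$\mathbb EF(z_s)=\sum_\alpha b_{s\alpha}F_\alpha$$
with numbers $F_\alpha\ge0$ that do not depend on $s$. Put $G_\alpha=F_\alpha-\alpha/\kappa+1$, so that $G_0\ge1$. Since $s-s^2/T\le\mathbb E|z_s|\le s$, for large $T$ we have
$$\Big|\sum_\alpha b_{s\alpha}G_\alpha\Big|\le2\eta\qquad\text{for all odd }s\le k.\tag{1}$$

For an odd $s\in[\alpha/\kappa,\alpha/\kappa+2]$, Stirling's formula gives $b_{s\alpha}=\Omega(1/(\alpha+1))$. As $\mathbb EF(z_s)\le s$, it follows that $|G_\alpha|\le C(\alpha+1)^2$ whenever $\alpha/\kappa+2\le k$. Here $C$ depends only on $\kappa$.

The closed complex discs of radius $1/2$ around $\pm(1-\kappa)$ are disjoint. By Runge's theorem, for every $\tau>0$ some polynomial is within $\tau$ of $\pm1$ on the respective discs. After symmetrizing, this polynomial $P(x)=\sum_sP_sx^s$ is real and odd. Write $P(1-\kappa+\kappa x)=\sum_\alpha e_\alpha x^\alpha$. Cauchy's estimate gives $|e_0-1|\le\tau$ and $|e_\alpha|\le\tau(2\kappa)^\alpha$ for $\alpha\ge1$. Choose $\tau$ small and then $k\ge(\deg P)/\kappa+2$. We obtain
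$$\sum_sP_s\sum_\alpha b_{s\alpha}G_\alpha=\sum_\alpha e_\alpha G_\alpha\ge1-\tau C\sum_\alpha(2\kappa)^\alpha(\alpha+1)^2\ge\tfrac12 .$$
This contradicts (1) if $4\eta\sum_s|P_s|<1$. □

For a function $\psi$ on $\mathbb Z_m^D$, write $\hat\psi(\xi)=\mathbb E_y\,\psi(y)e^{2\pi\mathrm i\,\xi\cdot y/m}$. The next lemma combines a Sauer-type bound (see Haussler and Long, 1995) with the moment method for large Fourier coefficients (see Shkredov, 2008).

**Lemma 2.** *For all $C,\gamma>0$ and every positive integer $A_0$ there is a power of two $m\ge2$ such that the following holds for every $\eta'>0$ and all sufficiently large $D$. Let $D'\le D$, and let $\psi:\mathbb Z_m^{D'}\to[0,2^{CD}]$ have mean at most 1. Then the vectors $\xi$ with at most $A_0$ distinct entries and $|\hat\psi(\xi)|\ge\eta'$ have at most $2^{\gamma D}$ different residues modulo 2.*

*Proof.* A *box* consists of a coordinate set $I$ and two values for each coordinate in $I$. A family of vectors *shatters* the box if all $2^{|I|}$ patterns occur in the family. Every family shatters at least as many boxes as it has members. To see this, split the family by its last coordinate and use induction. A box shattered by $j\ge1$ subfamilies is shattered by the whole family, and so are $\binom j2\ge j-1$ of its extensions.

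Choose $\gamma'>0$, depending only on $\gamma$ and $A_0$, such that an alphabet of size $A_0$ has fewer than $2^{\gamma D/2}$ boxes with $|I|<\gamma'D$. Let $b=\lceil2(C+1)/\gamma'\rceil$, $t=2^b$, and $m=2^{A_0^2b}$.

Suppose that the claim fails. For large $D$, at least $2^{\gamma D/2}$ of the vectors have distinct residues and share an alphabet of size at most $A_0$. The nonzero differences of its letters have fewer than $A_0^2$ different 2-adic valuations. Hence, for some $h\in\{b,2b,\dots,A_0^2b\}$, none of these valuations lies in $[h-b,h)$. Modulo $2^h$, the vectors remain distinct, and each difference of letters is zero or has additive order greater than $t$.

The reduced vectors shatter a box with $|I|\ge\gamma'D$. Let $V$ contain one original vector for each pattern. Consider a sum of $t$ independent uniform members of $V$. Modulo $2^h$, its coordinates in $I$ determine $|I|$ independent binomial variables. It therefore takes any given value with probability at most $t^{-|I|/2}$.

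Let $\Phi$ be the average of the characters indexed by $V$, with phases chosen so that $\mathbb E\,\psi\Phi\ge\eta'$. Hölder's inequality and orthogonality give
$$(\eta')^{2t}\le\mathbb E\,\psi|\Phi|^{2t}\le2^{CD}t^{-|I|/2}\le2^{-D},$$
which is false for large $D$. □

## 3. Hard Pricing Instances

Fix $q\in[0,1/3]$ and $0<\varepsilon<1/100$. Let $\theta=\theta(q)\in[1,\log3]$ be the entropy of the distribution $(\frac{1-q}2,\frac{1-q}2,q)$. Further constants are chosen in the order
$$\delta;\quad k,\eta,\zeta;\quad K;\quad t;\quad t';\quad\lambda;\quad\ell;\quad T;\quad m;\quad d;\quad\Lambda;\quad L.\tag{2}$$
Each depends only on its predecessors, and its requirements are stated where they arise. We put $w=d^{\,d^d}$ and $B=\lceil\varepsilon\ell w\rceil$. Finally, an integer $M$ tends to infinity, and $o(1)$ refers to this limit.

### 3.1. Blocks and Stages

Most requests are *cargo* requests. They come in *blocks* of $w$ requests, each block identified with the grid $[d]^{d^d}$. The $2w$ vertices of a block are distributed over $K$ ordered *slots*.

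For $q>0$, an *atom* is a single vertex, or the path through the pickups (or the deliveries) of an axis-parallel grid line in increasing order. For $q=0$, an atom is the path through a single request or through the requests of such a line, with each pickup followed directly by its delivery.

**Lemma 3.** *There is a rational $0<\delta<1/100$, depending only on $q$ and $\varepsilon$, such that the following holds for every $K$ and all large $d$. Some distribution $\mathcal D$ on assignments of a block's vertices to slots has these properties.*

1. *No delivery has an earlier slot than its pickup. Between consecutive slots, at most $(q+\varepsilon)w$ requests are open, and none if $q=0$.*
2. *The vertices of each slot can be partitioned into at most $16Kw/d$ atoms.*
3. *If the slots are partitioned into parts of size at most $(\frac12+6\delta)K$, then each assignment of the vertices to parts has probability at most $2^{1-(\theta-\varepsilon/2)w}$.*

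*Proof.* First treat the requests independently. With probability $1-2q$, put both vertices into one uniform slot. Otherwise, draw two independent uniform slots and give the earlier to the pickup. After a fraction $x$ of the slots, a request is open with probability $4qx(1-x)\le q$. Thus property 1 holds with probability tending to 1 as $d\to\infty$.

The pickups of a slot form a random subset of the grid with independent, identically distributed memberships, and so do its deliveries. For each direction in turn, remove all lines contained in the remaining set. The points of a line in direction $i$ survive the earlier rounds independently. The survival probabilities therefore satisfy $x_i=x_{i-1}-x_{i-1}^d$, and the last one satisfies $d^dx^d\le1$. The expected number of removed lines and surviving points is at most $2w/d$. By Markov's inequality, property 2 holds with probability at least $3/4$.

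For a partition as in property 3, consider the unordered pair of parts that one request receives. Parts of relative sizes $x$ and $x'$ give the probabilities
$$(1-2q)x+2qx^2\le\tfrac{1-q}2+12\delta\qquad\text{and}\qquad4qxx'\le q\le\tfrac{1-q}2 .$$
Under an upper bound on all probabilities, entropy is minimized by making as many of them as possible equal to the bound. For the bound $\frac{1-q}2$, the minimum is $\theta$. By continuity, the pair has entropy at least $\theta-\varepsilon/4$ if $\delta$ is small. By the law of large numbers, with probability tending to 1, the observed sequence of pairs has probability at most $2^{-(\theta-\varepsilon/2)w}$ for every such partition.

Condition on all three events. Their intersection has probability at least $1/2$. □

A route will consist of $N=M^2$ *stages*, indexed by $[M]^2$ and visited in a fixed order. Rows and columns of this array are called *lines*. Each block is attached to a $K$-tuple of stages, which are its slots in visiting order.

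**Lemma 4.** *Given $K$ and $0<\lambda\le\varepsilon$, for large $\ell$ and then large $M$ there is a family $\mathcal B$ of between $(1-\lambda)\ell N$ and $\ell N$ tuples with the following properties. No tuple meets a line twice, and each stage lies in at most $2K\ell$ tuples. For all sets of stages $E_1,\dots,E_K$, the fraction of tuples in $E_1\times\dots\times E_K$ is within $\lambda$ of $\prod_i(|E_i|/N)$.*

*Proof.* Draw $\ell N$ independent uniform tuples. Hoeffding's inequality and a union bound over $2^{KN}$ choices give the last property with error $\lambda/4$. Delete the tuples that meet a line twice or contain a stage of degree above $2K\ell$. Their expected fraction is arbitrarily small for large $\ell$ and $M$. □

### 3.2. Plans and Tests

Each line owns $B$ *pools* of $M$ *tokens* each. A *plan* $X=(\sigma,v,p,s)$ consists of:

- a bijection from each line to each of its pools, so that stage $j$ holds tokens $\sigma_{jb}$ for $b\in[2B]$;
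- an assignment $v_\beta$ from the support of $\mathcal D$ for each block $\beta$, which gives stage $j$ a set $V_j$ of cargo vertices;
- *pointers* $p_{jb}\in[L]$ and *shifts* $s_{jb}\in\mathbb Z_m$.

In a random plan, all these choices are independent. The $v_\beta$ follow $\mathcal D$, and the others are uniform.

A *key* $Y=(y,\varphi)$ consists of *tables* $\varphi_{jb}:[L]\to\mathbb Z_m$ and of values $y\in\mathbb Z_m$ on all tokens and cargo vertices. These values must sum to $m/2$. Stage $j$ has $2B$ *token tests* and one *sum test*:
$$\varphi_{jb}(p_{jb})+s_{jb}=y(\sigma_{jb}),\qquad\qquad\sum_b\big(\varphi_{jb}(p_{jb})+s_{jb}\big)+y(V_j)=0 .$$
Let $\mathrm{fail}(X,Y)$ count the failed tests. The *charge* of stage $j$ is $\sum_by(\sigma_{jb})+y(V_j)$. Since each token and each cargo vertex belongs to exactly one stage, the charges sum to $m/2$. Hence $\mathrm{fail}(X,Y)\ge1$.

### 3.3. Encoding by Arc Costs

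**Proposition 1.** *There is a set $\mathcal X$ of plans of probability $1-o(1)$ such that the following holds for every $n\ge(1+13\varepsilon)w\ell N$. Let $Q\ge3$ if $q=0$, and $Q\ge(q+2\varepsilon)n$ otherwise. Then there are complete routes $r(X)$ for $X\in\mathcal X$, and vectors $\chi_Y\in\{0,1\}^A$ for all keys $Y$, such that $\chi_Y(r(X))=\mathrm{fail}(X,Y)$ and $\chi_Y(r)\ge1$ for every complete route $r$.*

*Proof.* The *profile* $\omega$ of a stage lists its pointers and shifts. For each of its blocks, in a fixed order, it also lists its slot number and the grid positions of its pickups and deliveries. The number of possible profiles does not depend on $M$. Each profile determines a sequence of $3B$ *calls*: one for each token, one for each atom with pickup atoms first, and idle calls for the rest. There are at most $B$ atoms if $d\ge32K^2/\varepsilon$.

*Auxiliary requests.* For each line and profile, let the *supply* be the expected number of stages of that line with that profile, plus $M^{2/3}$, rounded up. Increase supplies so that, for each profile, the row total equals the column total. The sum of all row supplies is then $N'=N+o(N)$. Let $\mathcal X$ consist of the plans that exceed no supply. Profiles within a line are independent, so Hoeffding's inequality shows that $\mathcal X$ has probability $1-o(1)$.

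Append $N'-N$ dummy stages and number all calls from $1$ to $I=3BN'$. Besides the cargo, create:

- one request for each token;
- *entry* requests named $(a,\omega,h)$ for each row $a$, profile $\omega$, and $h\in[3B]$, with as many copies as the supply;
- *exit* requests named $(a',\omega,h)$ in the same way for the columns $a'$;
- *checkpoint* requests $\mathrm{chk}_0,\dots,\mathrm{chk}_I$, and one *dummy* request for each dummy call.

There are at most $w\ell N+12BN\le n$ requests so far. Add padding requests to reach $n$.

Write $+$ for a pickup and $-$ for a delivery. An intended route serves the padding requests one at a time in a fixed order, visits $\mathrm{chk}_0^+$, performs the calls, and ends with $\mathrm{chk}_I^-$. Call $i$ has the form
$$\mathrm{entry}^+,\ \text{target},\ \mathrm{exit}^+,\ \mathrm{entry}^-,\ \mathrm{chk}_{i-1}^-,\ \mathrm{chk}_i^+,\ \mathrm{exit}^-.\tag{3}$$
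The target is a token's pickup and delivery, an atom, nothing, or a dummy delivery. If call $i+1$ is a dummy call, its dummy pickup is inserted between $\mathrm{chk}_{i-1}^-$ and $\mathrm{chk}_i^+$.

*Allowed arcs.* We allow the arcs that fit this pattern, including all arcs inside atoms, subject to three restrictions.

1. An arc from $\mathrm{exit}^+$ to $\mathrm{entry}^-$ requires equal $(\omega,h)$. An arc from $\mathrm{exit}^-$ to $\mathrm{entry}^+$ requires equal $\omega$, unless the exit has $h=3B$.
2. In call $h$ of a regular stage $(a,a')$, the entry and the exit adjacent to the checkpoints must have names $(a,\cdot,h)$ and $(a',\cdot,h)$.
3. The pickup of an entry $(a,\omega,h)$ may lead only to the start of a target that call $h$ of $\omega$ designates at some stage of row $a$. For an idle call it leads to an exit pickup. The same rule, with column $a'$, governs arcs from the end of a target to an exit $(a',\omega,h)$. A token call designates any token of its pool. An atom call designates its atom only if the recorded slot number is correct. Dummy deliveries are exempt and may lie between any entry and any exit.

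Consider a complete route that uses only allowed arcs. Precedence forces the checkpoints into their order, and the route follows (3). Only one entry and one exit can be open at a time, so each call delivers the ones it picked up. By restrictions 1 and 2, every regular stage uses a single profile and the correct row and column.

Dummy deliveries can occur only in dummy calls, and they fill all of these. In a regular token call, restriction 3 forces the correct pool. In an atom call, the target stays inside one block. The recorded slot of this block lies in row $a$ and column $a'$, so it is the correct block. Every arc between different cargo requests increases one grid coordinate by one. The atom is therefore the only path between its two ends. Thus the route gives each token and each cargo vertex to exactly one stage, as the profiles prescribe, and some test fails.

*Costs.* Put $\chi_Y=1$ on all forbidden arcs. The outcome of each test is determined by a single allowed arc:

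- for a column token, the arc from the entry to the token;
- for a row token, the arc from the token to the exit;
- for the sum test, the arc from $\mathrm{entry}^-$ to the checkpoint in the stage's first call.

Indeed, each of these arcs identifies the stage, the profile, and the token if there is one. Give such an arc the value 1 if its test fails, and give all other allowed arcs the value 0. Then $\chi_Y(r)\ge1$ for every complete route.

For $X\in\mathcal X$, follow the plan and use the leftover entries and exits in the dummy stages, profile by profile. This defines $r(X)$. For $q=0$, inspection of (3) shows that the load never exceeds 3. For $q>0$, Lemma 3 bounds it by $(q+\varepsilon)w|\mathcal B|+O(1)\le(q+2\varepsilon)n$. □

## 4. The Lower Bound

**Proposition 2.** *Suppose that nonnegative functions $f_i,g_i$ satisfy*
$$\mathrm{fail}(X,Y)-1=\sum_{i=1}^Rf_i(X)g_i(Y)\tag{4}$$
*for all $X\in\mathcal X$ and all keys $Y$. If $M$ is large, then $R+1>2^{(\theta-7\varepsilon)w|\mathcal B|}$.*

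The proof occupies Sections 4.1 to 4.3. Assume the contrary. In particular,
$$\log(R+1)\le2BN/\varepsilon.\tag{5}$$
Set $f_i=0$ outside $\mathcal X$. Take $k$ and $\eta$ from Lemma 1 for $\kappa=\frac12-\delta$, let $T$ meet the requirements of that lemma, and put $\zeta=\eta/(100k)$. We construct a function $F$ that contradicts the lemma.

### 4.1. Windows

For an odd set $H$ of stages, define a distribution $\nu_H$ as follows. Draw a random plan. Draw $y$ uniformly subject to charge $m/2$ on $H$ and charge 0 elsewhere. Then draw $\varphi$ uniformly subject to all token tests. Exactly $|H|$ tests fail.

Equivalently, one can draw $p$ and $\varphi$ uniformly and independently of $(\sigma,v,y)$, and let the token tests determine $s$.

For $|H|\ge3$, we also draw an index $\iota$, equal to $i$ with probability $f_i(X)g_i(Y)/(|H|-1)$. Put $\iota=0$ if $X\notin\mathcal X$. Let $u$ list, for each slot of each block, the sum of $y$ over the vertices in that slot.

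*Choice of the window.* Choose independently and uniformly $t$ *reference columns*, $t'$ *reference rows*, $T$ stages called *terminals*, and $T$ *live* blocks. The terminals and the stages of the live blocks are the *anchors*. Condition on the event, of probability $1-o(1)$, that the reference lines and the lines through the anchors are all distinct.

The *arm* of a stage consists of that stage and the $t$ stages of its row that lie in reference columns. The *core* consists of the intersections of reference rows and reference columns. The *window* $W$ is the union of the core and the arms of all anchors. Its size is the constant $n_W=tt'+(K+1)T(t+1)$.

*The record.* Toss independent coins. Each stage belongs to a set $\mathcal S$ with probability $1/2$, and each block is *selected* with probability $\varepsilon$. The *record* $\rho$ contains the window, the coins, and:

1. for every pool, the unordered set of its tokens held by $W$;
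2. $u$ for all blocks that are not live;
3. $\sigma,p,s$ on $\mathcal S\setminus W$, and $v_\beta$ for selected blocks that are not live;
4. the tables outside $\mathcal S\cup W$, the values of all tokens not held by $\mathcal S\cup W$, and $y$ on blocks that are neither selected nor live.

We identify a vector $z\in\{0,1\}^T$ of odd weight with a set $H$ of terminals. The law of $(X,\rho)$ does not depend on $z$.

Given $(X,\rho)$, the rest of the key splits into two independent parts. The *outer* part belongs to the stages and blocks in item 3, and its law depends only on $\rho$. The *inner* part consists of the tables of $W$ and of $D=2Bn_W+2wT$ values, namely those of the tokens of $W$ and of the live blocks. In Section 4.2, $(y,\varphi)$ denotes the inner part. The vector $y\in\mathbb Z_m^D$ is uniform subject to the charges, and $\varphi$ is uniform subject to the token tests.

For fixed $i$, let $g(y,\varphi)$ be the average of $g_i$ over the outer part. Put $g=0$ if $y$ has the wrong total. This function depends on $(i,\rho)$ but not otherwise on $X$. By (4),
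$$\sum_if_i(X)g(y,\varphi)\le3Bn_W .\tag{6}$$
If all token tests pass, the sum is at most $n_W-1$. If, in addition, $X\in\mathcal X$ and the charges are given by $z$, it equals $|z|-1$.

### 4.2. Decomposition into Pieces

Fix $X$, $\rho$, and $i$. Expectations in this subsection are uniform unless stated otherwise. "First" refers to a fixed order that does not depend on $X$ or $z$.

*Removing the tables.* For $J'\subseteq W$, let $g_{J'}(y,\varphi_{J'})$ be the average of $g$ over the tables outside $J'$. Tag $(y,\varphi)$ with the first union $J'$ of at most $k$ terminal arms such that
$$g(y,\varphi)\le\Lambda\,g_{J'}(y,\varphi_{J'}),\tag{7}$$
if there is one. Now fix $J'$ and $\varphi_{J'}$, and let $g'$ be $g$ times the indicator of the tag $J'$.

Put $\eta_1=\zeta/(3Bn_W2^Tm^{2Bn_W})$. For each $y$, consider the Fourier coefficients of $g'$ as a function of the remaining table entries. By (7) and Parseval's identity, at most $\Lambda/\eta_1^2$ of them exceed $\eta_1g_{J'}$ in absolute value. *Mark* a table entry if, for some $y$, it lies in the support of such a frequency that has at most one nonzero entry per table. The number of marks is at most $2Bn_Wm^D\Lambda/\eta_1^2$, which does not depend on $L$.

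Discard $(J',\varphi_{J'})$ unless the stages whose pointers hit a mark lie in at most $k$ terminal arms. Otherwise, let $J$ be the union of $J'$ and the arms containing these stages, and define
$$\bar g(y)=m^{2B|J|}\,\mathbb E_\varphi\big[g'(y,\varphi)\,\mathbf 1(\varphi_{J'}\text{ has the fixed value})\,\mathbf 1(\text{the token tests of }J\text{ pass})\big].$$
This function depends on $X$ only through $J$ and $(\sigma,p,s)$ on $J$.

The true contribution of $(J',\varphi_{J'})$ to $\mathbb E_\varphi[g\mid\text{all token tests pass}]$ is the same expression with $W$ in place of $J$. Expand the indicators of the tests outside $J'$ into characters. The two expressions differ only in frequencies that use an unmarked entry. Their difference is thus at most $m^{2Bn_W}\eta_1g_{J'}\Pr(\varphi_{J'})$. By (6), for each $y$,
$$\sum_if_i(X)\sum_{\text{retained }(J',\varphi_{J'})}\big|\text{true contribution}-\bar g(y)\big|\le\zeta.\tag{8}$$

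*Fixing a few tokens.* A token set $Z$ is *admissible* if, under some $\sigma$ consistent with $\rho$, it is the set held by a union of at most $2k$ terminal arms. Such a set meets the pools of at most $2k$ rows, all of which contain terminals. It has at most $2kB$ tokens in the pools of each reference column.

Let $\bar g_Z(y_Z)$ be the average of $\bar g$ over the coordinates outside $Z$. Let $\Delta=C_2B$, where $C_2$ is fixed in Section 4.3 and does not depend on $m$ or $d$. Tag $y$ with the first admissible $Z$ such that
$$\bar g(y)\le2^\Delta\,\bar g_Z(y_Z),\tag{9}$$
if there is one. A *piece* $\psi$ is $\bar g$ restricted to one tag $Z$ and one value of $y_Z$. We regard it as a function of the coordinates outside $Z$, and give it the scale
$$\mu_\psi=\mathbb E\psi+2^{-D}\bar g_Z(y_Z).$$
Then $\mathbb E\psi\le\mu_\psi$ and $\psi\le2^{\Delta+D}\mu_\psi$.

*Classes of stages.* For $a\in\mathbb Z_m^W$, let $\xi(a)$ have the entry $a_j$ at each coordinate outside $Z$ that $X$ gives to stage $j$. Put $\eta_2=\zeta/(2n_Wm^{n_W})$, and call $a$ *visible* if $|\hat\psi(\xi(a))|>\eta_2\mu_\psi$. Write $j\sim j'$ if $a_j\equiv a_{j'}\pmod2$ for all visible $a$. The piece is *good* if one class of $\sim$ contains at least $(\frac12+\delta)T$ terminals.

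Let $G_\psi(z)$ be the mean of the piece, extended by zero to all $y$, given the charges specified by $z$. Expanding the charge equations into characters gives
$$G_\psi(z)=m^{-|Z|}\sum_{a\in\mathbb Z_m^W}e_a\,\hat\psi(\xi(a))\,(-1)^{\sum_ja_jz_j}.$$
Here the sum in the exponent runs over the terminals, and the phases $e_a$ do not depend on $z$. For a good piece and odd $z$, the visible terms depend only on the coordinates of $z$ outside the large class.

The other terms contribute at most $m^{n_W}\eta_2m^{-|Z|}\mu_\psi$ in absolute value. The numbers $m^{-|Z|}\mu_\psi$ sum to at most $2\,\mathbb E\bar g$ over the pieces of $\bar g$. Moreover, $\sum_if_i(X)\sum_{J',\varphi_{J'}}\mathbb E\bar g\le n_W$ by (8). Hence the invisible terms of all pieces have total weight at most $\zeta$.

For a good piece, let $F_\psi(z)$ be the minimum of $G_\psi$ over the odd vectors that agree with $z$ outside the large class. This is a nonnegative function of at most $(\frac12-\delta)T$ coordinates. Using the law of $(X,\rho)$ from Section 4.1, define
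$$F(z)=\mathbb E_{X,\rho}\sum_if_i(X)\sum_{\psi\text{ good}}F_\psi(z).$$

Call an outcome $(X,Y,\iota,\rho)$ a *success* if $\iota\ne0$, both tags exist, the pair $(J',\varphi_{J'})$ is retained, and the resulting piece is good. The two error bounds give
$$(|z|-1)\Pr(\text{success})-3\zeta\le F(z)\le|z|-1+\zeta\tag{10}$$
for odd $|z|\ge3$, and $0\le F(z)\le\zeta$ for $|z|=1$.

### 4.3. Most Pieces Are Good

**Lemma 5.** *If $|z|$ is odd and $3\le|z|\le k$, then $\Pr(\text{success})\ge1-20\zeta$.*

*Proof.* Condition on the set $H$ of charged terminals. Then $(X,Y,\iota)$ is independent of the coins and of the rest of the window. Let $\bar H$ be the set of all stages in the rows of $H$. We proceed in five steps.

*Step 1: The piece exists.* Let $Y_j$ consist of the tables and token values of stage $j$, and let $Y_\beta$ consist of the values on block $\beta$. Given $(X,u)$, these variables are independent. Let $Y_{\rm out}$ collect them for the stages and blocks in item 4 of the record. We claim that, on average over the window and the coins, the mutual informations satisfy
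$$I\big(\iota;\,Y_{W\setminus\bar H},Y_{\rm live}\ \big|\ X,u,Y_{\bar H},Y_{\rm out}\big)\le C_1B,\tag{11}$$
$$I\big(\iota;\,p_{W\setminus\bar H}\ \big|\ Y,\sigma,v,p_{\bar H},p_{\mathcal S\setminus W}\big)\le C_1B,\tag{12}$$
where $C_1$ depends only on the constants up to $T$ in (2).

In both cases, the conditioning set is a coin-tossed set with the window removed. Replacing it by the original coin-tossed set changes the probability of any outcome by a factor of at most $\varepsilon^{-n_W-T}$. After this replacement, the window is independent of the conditioning set. It contains any given block, or any given stage outside $\bar H$, with probability $O(1/N)$. The variables in question are conditionally independent, and $\iota$ carries at most $\log(R+1)$ bits about all of them. Shearer's inequality and (5) prove the claim.

We now apply Fano's inequality three times. The reference measure is always the conditional law without $\iota$.

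First, for each $y$, the tables that violate (7) for the arms of $H$ have uniform measure at most $1/\Lambda$. Their reference measure is at most $m^{2Bn_W}/\Lambda$. By (11), for large $\Lambda$ the tag $J'$ exists except with probability $\zeta$.

Second, the marks are determined by $\iota$ and the conditioning in (12). For large $L$, no pointer outside $\bar H$ hits a mark, except with probability $\zeta$. Then nothing is discarded, and $J$ together with the arms of $H$ consists of at most $2k$ arms.

Third, fix one of the at most $4^T$ possible pairs $(J',J)$. Let $Z$ be the set of tokens held by $J$ and the arms of $H$. By the chain rule, (11) remains valid after conditioning also on $Y_J$. This conditioning and $\iota$ determine $\bar g$ and $y_Z$. The vectors violating (9) have uniform measure at most $2^{-\Delta}$, and reference measure at most $m^{n_W+KT}2^{-\Delta}$. Take $C_2=1+4^T(C_1+1)/\zeta$, and let $d$ be so large that $B\ge(n_W+KT)\log m$. Then the second tag exists except with probability $\zeta$.

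The ratios $(\Delta+D)/D$, $D/B$, and $D/w$ are bounded independently of $m$ and $d$. We may therefore choose $m$ by Lemma 2, with $A_0=n_W$, and apply that lemma to $\psi/\mu_\psi$. (If $\mu_\psi=0$, nothing is visible.) For large $d$, the residues $\xi(a)\bmod2$ of all visible $a$ lie in a list $\mathcal L$ with
$$\log|\mathcal L|\le\min\{B,\ \varepsilon w/(4K)\}.\tag{13}$$
The set $J$ is determined by $(\iota,\rho,Y,p)$. The set $Z$ and the list $\mathcal L$ are determined by these data together with $\sigma_J$.

*Step 2: Most stages have a twin.* Put $\mathcal O=(\iota,Y,v,p,\sigma_{\bar H})$. We measure the relative entropy of $\sigma$ given $\mathcal O$ against independent uniform choices from the pools. On average, it is at most
$$2BN\log e+N\log m+\log(R+1)+o(N)\le C_0BN,\qquad C_0=5+2/\varepsilon.$$
The four terms account for the bijections, the charge equations, $\iota$, and $\sigma_{\bar H}$.

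Let $U$ be a subset of a line, and let $\mathcal S^*$ be a set of stages. Condition on

- $\mathcal O$ and $\sigma$ on $\mathcal S^*\setminus U$;
- the tokens that the stages of $U$ hold from other lines;
- the unordered set of tokens that $U$ holds in each of the $B$ pools of this line.

Call $U'\subseteq U$ *exposed* if the actual family of $B$ token sets held by $U'$ has conditional probability at least $2^{-(2k+2)B}$. Two distinct stages of $U$ are *twins* if no exposed set separates them.

First take $\mathcal S^*=\mathcal S$, and let $U$ be a uniform $h$-subset of a uniform row, where $h\le B$ is fixed. Columns are treated in the same way. Averaging over $(U,\mathcal S\setminus U)$ is the same as averaging over $(U,\mathcal S)$ with weight $2^h\mathbf 1(U\cap\mathcal S=\emptyset)$.

If a row has $x$ stages outside $\mathcal S$, then $U$ avoids $\mathcal S$ with probability at most $(x/M)^h$. In that case, by Shearer's inequality, $U$ carries on average at most a fraction $h/x$ of the relative entropy of these $x$ stages. The relative entropies of the rows sum to at most $C_0BN$. The expected maximum of $(2x/M)^{h-1}$ over all rows tends to 1. Hence $\sigma_U$ has average conditional relative entropy at most $3C_0Bh$. By the chain rule, the same bound holds for the arrangement of the given tokens on $U$, measured against a uniform arrangement.

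The partition into twin classes is generated by at most $h$ exposed sets. There are at most $2^{h^2+(2k+2)Bh}$ choices for these sets and their tokens. Each choice determines the tokens of all stages without a twin. If there are at least $\tau h$ such stages, a choice has uniform probability at most $(e/h)^{\tau hB}$. By Fano's inequality, for large $h$,
$$\Pr(\text{at least }\tau h\text{ stages have no twin})\le\frac{3C_0+1}{\tau\log(h/e)-2k-3}.$$
Thus the probability that a uniform member of $U$ has no twin tends to 0 as $h$ grows, at a rate depending only on $\varepsilon$ and $k$. Choose $t$ so that it is at most $\delta\zeta/2$ for $h=t+1$. Choose $t'$ so that it is at most $\delta\zeta/(2t)$ for $h=t'+1$.

From now on, let $\mathcal S^*=\mathcal S\cup W$. A stage is *eligible* if it lies on no reference line and no line through $H$, and its arm is contained in $\mathcal S^*$. For an eligible stage $j$, take its first twin $j'$ in its arm. Then take the first twin of $j'$ in the set formed by $j'$ and the core stages of its column. Call this core stage the *root* of $j$. If either twin is missing, the root is $\bot$.

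We claim that a terminal outside $H$ has root $\bot$ with probability at most $\delta\zeta+o(1)$. Let $U$ be its arm or one of its $t$ column sets. Given $U$, the bounded set $E=W\setminus(U\cup\bar H)$ contains each stage with probability $O(1/M)$. The likelihood ratio of $\mathcal S\cup E$ to $\mathcal S$ has second moment $\mathbb E\,2^{|E\cap E'|}=1+o(1)$, where $E'$ is an independent copy. Adding $E$ therefore changes probabilities by $o(1)$. The stages of $\bar H$ are part of the conditioning in any case. A union bound over the $t+1$ sets proves the claim.

*Step 3: Anchors are equivalent to their roots.* Consider an anchor outside $H$ whose arm avoids $J$ and whose row pools avoid $Z$. This excludes at most $4k$ terminals besides those in $H$, and no stage of a live block. Let $U$ be its arm or one of its column sets.

The conditioning of Step 2 determines $\rho$ and $J$. When $J\cap U=\emptyset$, it also determines $Z$ and $\mathcal L$. Suppose that a visible $a$ gives two twins different parities. Then $U'=\{j\in U:a_j\text{ odd}\}$ is not exposed. However, its token sets are determined by a member of $\mathcal L$ and at most $2kB$ bits for the tokens in $Z$. By (13), this event has probability at most
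$$2^{|U|}\,2^{(2k+1)B}\,2^{-(2k+2)B}=2^{|U|-B}.$$
For large $d$, except with probability $\zeta$, every such anchor whose root is not $\bot$ is equivalent to its root under $\sim$.

*Step 4: Many blocks force a majority.* Let $\mathcal O'$ consist of $(\iota,Y,\sigma,p,u)$ and the assignments of the selected blocks. An unselected block $\beta$ is *hidden* if its actual assignment satisfies
$$\Pr(v_\beta\mid\mathcal O')<2^{(\theta-\varepsilon)w}\,\mathcal D(v_\beta).$$
For each $\mathcal O'$, the assignments that violate this inequality have $\mathcal D$-measure at most $2^{-(\theta-\varepsilon)w}$.

Under $\nu_H$, the variables $v,\sigma,p,\varphi$ and the cargo values are independent. The token values depend on $v$ only through $u$. Sum over the at most $(R+1)m^{K|\mathcal B|}$ values of $(\iota,u)$ and over all sets of blocks. The probability that at least $(1-3\varepsilon)|\mathcal B|$ unselected blocks fail to be hidden is then at most
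$$(R+1)\Big(2m^K2^{-(\theta-\varepsilon)(1-3\varepsilon)w}\Big)^{|\mathcal B|}\le\big(2m^K2^{-\varepsilon w}\big)^{|\mathcal B|}=o(1).$$
This is the only place where the exact exponent of $R$ is used. With probability $1-o(1)$, at most $2\varepsilon|\mathcal B|$ blocks are selected, and so at least $\varepsilon|\mathcal B|$ blocks are hidden.

Given the window and the coins, $\mathcal O'$ determines $\mathcal L$. Suppose that $\sim$ divides the slots of a live hidden block into parts of size at most $(\frac12+6\delta)K$. At most $K$ visible vectors generate this partition. The partition and the assignment of the block's vertices to its parts thus belong to a list of size $2^{K^2}|\mathcal L|^K$ that is determined by $\mathcal O'$. By Lemma 3 and (13), this has probability at most
$$2^{(\theta-\varepsilon)w}\,2^{K^2+\varepsilon w/4}\,2^{1-(\theta-\varepsilon/2)w}=2^{K^2+1-\varepsilon w/4}.$$
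For large $d$, except with probability $\zeta$, every live hidden block therefore has more than $(\frac12+6\delta)K$ equivalent stages.

*Step 5: The majority carries over to the terminals.* Condition on $(X,Y,\iota)$, the reference lines, and $\mathcal S^*$. This fixes the roots of all eligible stages. Let $\mu$ be their distribution. By Step 2 and Markov's inequality, $\mu(\bot)\le\delta$ except with probability $\zeta+o(1)$.

Here and below we use the following sampling fact. Every window contained in $\mathcal S^*$ produces $\mathcal S^*$ with the same probability $2^{n_W-N}$. With probability $1-o(1)$, at least a fraction $2^{-t-2}$ of the stages is eligible, because the coins of different rows are independent. By Lemma 4, for small $\lambda$ a positive fraction of the blocks consists of eligible stages. Up to an error $o(1)$, the terminals outside $H$ and the live blocks are thus independent and uniform among the eligible ones.

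Apply Lemma 4 to the sets of eligible stages with given roots. If $\lambda$ is small in terms of $\varepsilon,K,t,t'$, then the roots of a uniform eligible block are within total variation distance $\varepsilon/8$ of $\mu^K$.

For a partition of the core, with $\bot$ as an extra part, call a block *balanced* if each part $P$ receives at most $(\mu(P)+\delta)K$ of its roots. Under $\mu^K$, Chebyshev's inequality bounds the probability of imbalance by $\sum_P\mu(P)/(K\delta^2)$. This is at most $\varepsilon/8$ for $K\ge8/(\varepsilon\delta^2)$.

For large $T$, the law of large numbers now gives the following, except with probability $3\zeta+o(1)$.

- For every partition of the core, at most $\varepsilon T/3$ live blocks are unbalanced.
- The roots of the terminals outside $H$ have an empirical distribution within total variation distance $\delta$ of $\mu$.
- More than $\varepsilon T/2$ live blocks are hidden.

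The last statement uses Step 4 and the original uniform choice of the live blocks.

Partition the core by $\sim$. Some live block is both hidden and balanced. By Step 4, one class of $\sim$ contains more than $(\frac12+6\delta)K$ of its stages. Let $P$ be the intersection of that class with the core. By Step 3, these stages have their roots in $P\cup\{\bot\}$. Hence $\frac12+6\delta<\mu(P)+3\delta$. By Step 3 again, the class contains at least
$$(\tfrac12+2\delta)(T-k)-4k\ge(\tfrac12+\delta)T$$
terminals. The piece is therefore good. The exceptional probabilities sum to less than $20\zeta$. □

By Lemma 5 and (10), we have $|F(z)-(|z|-1)|\le(20k+3)\zeta<\eta$ for every odd $z$ of weight at most $k$. This contradicts Lemma 1 and proves Proposition 2. □

### 4.4. Proof of Theorem 1

Given a large $n$, choose the largest $M$ with $(1+13\varepsilon)w\ell M^2\le n$, and let $Q$ be as in Proposition 1. For a key $Y$, put $c=1+\chi_Y\in\{1,2\}^A$. A route that serves $j$ requests has reduced cost $1-j+\chi_Y(r)$. This is at least $2-n$, both for incomplete routes and, by Proposition 1, for complete ones. Therefore
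$$\mathrm{fail}(X,Y)-1=\Gamma(r(X),c)+\big(\min_r\bar c_r-(2-n)\big),$$
where the last term is nonnegative and depends only on $Y$. By Proposition 2, the nonnegative rank of $\Gamma$ exceeds
$$2^{(\theta-7\varepsilon)w|\mathcal B|}-2\ge2^{(\theta(q)-32\varepsilon)n}.$$

Apply this to the finitely many multiples $q$ of $\varepsilon$ in $[0,1/3]$. For given $Q\ge3$, take the largest such $q$ with $q+2\varepsilon\le Q/n$, or $q=0$ if there is none. Then $q$ is within $3\varepsilon$ of $q^*=\min\{Q/n,1/3\}$. The entropy bound for binomial coefficients gives $\Psi(n,Q)\le(n+1)2^{\theta(q^*)n}$. Since $\theta$ is uniformly continuous, a sufficiently small $\varepsilon$ proves the theorem. □

## 5. Conclusions

For directed pickup-and-delivery routes with unit demands and capacity at least three, we determined the exponential growth of the smallest extended formulation and of the smallest pure dynamic program. It equals that of the labeling state space. Both models therefore have to pay in full for the open requests as well as for elementarity. The lower bounds also apply in the worst case to variants that contain these instances, such as the PDP with time windows.

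It follows that exponential savings cannot come from a better fixed arrangement of states and merges. They must come from decisions that depend on the instance, such as discarding dominated labels, from binding time windows, from relaxations, or from methods outside the two models. Our constants are very large, so the result makes no prediction for benchmark sizes.

The proof needs asymmetric costs, and its auxiliary requests occupy three units of capacity. We leave open the exact exponent of linear formulations for symmetric costs and for $Q\le2$. The case $Q=1$ contains the asymmetric TSP.

## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, **68**(4).

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, **63**(4).

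Dumas, Y., Desrosiers, J., and Soumis, F. (1991). The pickup and delivery problem with time windows. *European Journal of Operational Research*, **54**.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, **62**(2).

Göös, M., Jain, R., and Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing*, **47**(1).

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, **45**(5).

Gschwind, T., Irnich, S., Rothenbächer, A.-K., and Tilk, C. (2018). Bidirectional labeling in column-generation algorithms for pickup-and-delivery problems. *European Journal of Operational Research*, **266**(2).

Haussler, D. and Long, P. M. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, **71**(2).

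Jabal Ameli, A., Mohrin, N., Nederlof, J., and Wang, S. (2026). A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, **29**(3).

Kluk, K. and Nederlof, J. (2025). Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.

Martin, R. K., Rardin, R. L., and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, **38**(1).

Psaraftis, H. N. (1980). A dynamic programming solution to the single vehicle many-to-many immediate request dial-a-ride problem. *Transportation Science*, **14**(2).

Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica*, **19**(3).

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, **106**(2).

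Ropke, S. and Cordeau, J.-F. (2009). Branch and cut and price for the pickup and delivery problem with time windows. *Transportation Science*, **43**(3).

Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, **64**(6).

Shkredov, I. D. (2008). On sets of large trigonometric sums. *Izvestiya: Mathematics*, **72**(1).

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**(3).
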